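# Convergence rates of damped Liu–Storey methods: the factor one half gives the asymptotic Chebyshev rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear conjugate gradient method whose nonnegative Liu–Storey (LS) parameter is multiplied by a constant $t$, with Liu's safeguard for sufficient descent. Suppose that the iterates converge to a minimizer of a $C^2$ function at which the Hessian is positive definite with condition number $\kappa$. For $t=1/2$ and exact line search, we prove that $\|g_{k+1}\|/\|g_k\|$ has a limit not exceeding $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, whatever the starting point. No periodic restarts or eigenvalue estimates are used. Unless the convergence is superlinear, the coefficients tend to Polyak's heavy-ball parameters for a pair of eigenvalues of the Hessian. Under the strong Wolfe line search, with $\sigma$ small in terms of $\kappa$, the root convergence factor exceeds the same bound by at most $O(\sqrt\sigma)$, in every dimension. The value $1/2$ is unique: for $0<t<1$ and exact line search, the worst asymptotic number of iterations per digit has order $\sqrt\kappa+|1-2t|\kappa$.

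*Keywords:* Unconstrained optimization; Conjugate gradient method; Strong Wolfe line search; Convergence rate; Heavy-ball method

## 1. Introduction

The LS method of Liu and Storey [2] is valued for its speed in computation. Most of the theory for it and its modifications proves only that some subsequence of gradients tends to zero. The purpose of this paper is to find how fast the damped LS methods converge, and which damping factor is best.

Consider the problem $\min_{x\in R^n}f(x)$, where $f$ is smooth. A conjugate gradient method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{1.1}$$

where $g_k=\nabla f(x_k)$. With $y_{k-1}=g_k-g_{k-1}$, the LS parameter is

$$\beta_k^{LS}=\frac{g_k^Ty_{k-1}}{-g_{k-1}^Td_{k-1}}.$$

The strong Wolfe line search requires

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\tag{1.2}$$

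where $0<\delta<\sigma<1$. We write $\sigma=0$ for the exact line search, which minimizes $f$ along the ray. In that case the LS, Polak–Ribière–Polyak (PRP) and Hestenes–Stiefel parameters coincide.

On a strictly convex quadratic with condition number $\kappa$, the error of the linear conjugate gradient method obeys the Chebyshev bound, whose factor is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The question of carrying this rate over to nonlinear problems goes back to Daniel; see [4] and its correction. With periodic restarts, Cohen [5] proved $n$-step quadratic convergence. Without restarts, the method reaches a neighborhood of the minimizer with a direction inherited from earlier steps. Crowder and Wolfe [6] and Powell [7] showed that such a direction can make the convergence merely linear, even on a quadratic.

For smooth strongly convex functions, Das Gupta, Freund, Sun and Taylor [8] obtained nonasymptotic bounds for the PRP and Fletcher–Reeves methods. These bounds do not improve on steepest descent. Karimi and Vavasis [9] obtained acceleration by combining conjugate gradient steps with Nesterov's method. Polyak's heavy-ball method [10] attains the Chebyshev factor locally, but it needs the extreme eigenvalues of the Hessian.

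Liu [1] introduced the class of methods with

$$|\beta_k|\le\frac{u}{\sigma(1+\mu_k)}|\beta_k^{LS}|,\qquad \mu_k=\frac{|g_k^Tg_{k-1}|}{\|g_k\|^2},\qquad 0<u<\frac12,$$

and proved sufficient descent under (1.2). For small $\sigma$, this leaves a wide choice of multiples of $\beta_k^{LS}$. We therefore consider the members

$$\beta_k=\min\Big\{t,\frac{u}{\sigma(1+\mu_k)}\Big\}\max\{\beta_k^{LS},0\},\tag{1.3}$$

where $t>0$ is constant and the minimum means $t$ when $\sigma=0$. The truncation at zero is the one analyzed by Gilbert and Nocedal [3].

For $0<t<1$ and $\kappa>1$, define $\tau$ and $\rho=\rho_t(\kappa)\in(0,1)$ by

$$\tau=\frac{\min\{t,1-t\}}{\max\{t,1-t\}},\qquad \frac{(1+\rho)(1+\tau\rho)}{(1-\rho)(1-\tau\rho)}=\kappa.\tag{1.4}$$

As $t\to0$, this tends to the steepest descent factor $(\kappa-1)/(\kappa+1)$. At $t=1/2$ it is the Chebyshev factor.

We prove that $\rho_t(\kappa)$ bounds the asymptotic convergence factor at a nondegenerate minimizer, up to $O(\sqrt\sigma)$ for small $\sigma$. For $t\le1/2$ and exact line search, the bound is attained and the coefficients of the method converge unless the convergence is superlinear. For every $t>1/2$, including $t=1$, we construct smooth uniformly convex functions on which the factor is $1-O(1/\kappa)$. Thus the best worst-case asymptotic rate belongs to $t=1/2$, although finite termination on quadratics belongs to $t=1$.

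The closest precedent for our argument is the analysis of steepest descent by Akaike [11] and Forsythe [12], in which a monotone quantity forces the normalized gradients toward a two-step cycle. Dai and Yang [13] gave a gradient method whose step length on quadratics tends to the optimal constant one. Those results concern unaccelerated rates. We find a monotone quantity for (1.3), and at $t=1/2$ its limiting cycles are optimally tuned heavy-ball iterations.

In Section 2 we prove the results for general $t$. In Section 3 we specialize to $t=1/2$ and give an explicit iteration bound on quadratics.

## 2. The main results

We assume that $g_k\ne0$ for all $k$, since otherwise the method stops at a stationary point. Global convergence uses the first of the following assumptions, and the rates use the second.

**Assumption (H).** The level set $\{x:f(x)\le f(x_1)\}$ is bounded, and $\nabla f$ is Lipschitz continuous in a neighborhood of it.

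**Assumption (A).** The iterates converge to a stationary point $x^*$, the function $f$ is $C^2$ near $x^*$, and $A=\nabla^2f(x^*)$ is positive definite with condition number at most $\kappa$, where $\kappa>1$.

Write $s_k=x_{k+1}-x_k$, $\gamma_k=\|g_k\|^2$ and $h_k=-g_k^Td_k$.

**Lemma 2.1.** *Consider the method* (1.1), (1.3) *with the strong Wolfe or exact line search. Then $|h_k-\gamma_k|\le u\gamma_k$. Under Assumption* (H), *$\liminf\|g_k\|=0$. If $f$ is $C^2$ and uniformly convex, Assumption* (A) *holds for every $x_1$, with $\kappa$ any bound on the condition number at the minimizer.*

**Proof.** The first statement is the argument of [1, Lemma 2.1]. Indeed, $h_k-\gamma_k=-\beta_kg_k^Td_{k-1}$ and $|g_k^Ty_{k-1}|\le(1+\mu_k)\gamma_k$, so (1.2) and (1.3) give the bound.

By [3, Theorem 4.3], under (H) and either line search, $\liminf\|g_k\|=0$ for any method with $\beta_k\ge0$, sufficient descent and Property (∗). This property holds if, whenever the gradient norms are bounded above and away from zero, $\beta_k$ is bounded and tends to zero uniformly with $\|s_{k-1}\|$. Here it follows from

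$$0\le\beta_k\le \frac{t\|g_k\|\|y_{k-1}\|}{(1-u)\gamma_{k-1}}.$$

If $f$ is $C^2$ and uniformly convex, then (H) holds, and monotonicity of $f(x_k)$ gives convergence of the whole sequence. □

Under Assumption (A), put $e_k=x_k-x^*$ and, for iterates near $x^*$,

$$F_k=e_k^TAe_k,\qquad D_k=s_k^Ty_k,\qquad V_k=\frac{\max\{g_k^Ty_{k-1},0\}^2}{\gamma_kD_{k-1}},$$

$$z_k=\frac{D_{k-1}}{F_k},\qquad Q_k=1+z_k,\qquad R_k=\frac{\gamma_{k-1}}{\gamma_k}.$$

Until Theorem 2.3 we assume $0<t<1$. Define

$$\phi(\mu)=\log\frac{t(1-t)(1+\mu)^2}{\mu}=2\log\frac{\cosh(\frac12\log\mu)}{\cosh(\frac12\log\tau)}.$$

This function is convex in $\log\mu$, is least at $\mu=1$, and vanishes at $\mu=\tau$. For $t=1/2$ it is nonnegative, so the next lemma shows that $V_k$ is then nondecreasing.

**Lemma 2.2.** *Let $f$ be a strictly convex quadratic, let the line search be exact, and let $d_1$ be any descent direction. For $k\ge2$,*

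$$g_{k+1}^Tg_k=-t(1-t)V_kD_k.\tag{2.1}$$

*If $V_k>0$, then necessarily $g_{k+1}\ne0$ and $\mu_{k+1}>0$, and*

$$\log(V_{k+1}/V_k)=\phi(\mu_{k+1}).\tag{2.2}$$

*For $k\ge3$, with $\nu_k=(1-t)(1+\mu_k)$,*

$$e_{k+1}^TAe_{k-1}=F_{k+1}+\nu_kD_k,\qquad \nu_k^2z_{k+1}\le z_k.\tag{2.3}$$

**Proof.** Exactness gives $h_{k-1}=d_{k-1}^Ty_{k-1}$ and $D_k=\alpha_k\gamma_k=F_k-F_{k+1}$. If $\beta_k=0$, both sides of (2.1) vanish. Otherwise,

$$\frac{\beta_k}{\alpha_{k-1}}=\frac{t\,g_k^Ty_{k-1}}{D_{k-1}},\qquad y_{k-1}^Td_k=-(1-t)g_k^Ty_{k-1}.$$

Using $g_{k+1}^Td_k=g_k^Td_{k-1}=0$ and the symmetry of $A$, we get

$$g_{k+1}^Tg_k=\beta_ky_k^Td_{k-1}=\frac{\alpha_k\beta_k}{\alpha_{k-1}}y_{k-1}^Td_k=-t(1-t)V_kD_k.$$

Consequently $\mu_{k+1}\gamma_{k+1}=t(1-t)V_kD_k$ and $V_{k+1}=(1+\mu_{k+1})^2\gamma_{k+1}/D_k$, which gives (2.2).

For $k\ge3$ we have $g_k^Ty_{k-1}=(1+\mu_k)\gamma_k$, so $s_{k-1}^TAs_k=-\nu_kD_k$. Substituting $e_{k-1}=e_{k+1}-s_k-s_{k-1}$ gives the first part of (2.3).

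In the $A$-inner product, $s_{k-1}$ is orthogonal to $e_k$. The component of $s_k$ orthogonal to $e_k$ has squared norm $D_k-D_k^2/F_k=D_kF_{k+1}/F_k$. The Cauchy–Schwarz inequality gives $\nu_k^2D_k^2\le D_{k-1}D_kF_{k+1}/F_k$, which is the second part. □

For $Q>1$, $\mu>0$ and $R>\mu^2$, put

$$\Psi(Q,R,\mu)=\log\frac{(Q+R+2\mu)^2}{4(Q-1)(R-\mu^2)},\qquad K=\frac{(\kappa+1)^2}{4\kappa}.$$

**Lemma 2.3.** *Let $\rho=\rho_t(\kappa)$.*

(i) *There are constants $a\in R$ and $b,c_0>0$, depending only on $t$ and $\kappa$, such that*

$$\log(\rho^2R)\ge a\log(Q/R)+b\log(\mu/\tau)-c_0\big(\Psi(Q,R,\mu)-\log K\big).$$

(ii) *If $m_1,\dots,m_N>0$ and $\sum\phi(m_j)\le\Lambda$, where $\Lambda\ge0$, then*

$$\sum\log(\tau/m_j)\le\Lambda+2\sqrt{N\Lambda}.$$

**Proof.** (i) The function $\Psi$ is convex in $(\log Q,\log R,\log\mu)$. Indeed, $\log(Q+R+2\mu)$ is convex in these variables, as are

$$-\log(Q-1)=-\log Q+\sum_{j\ge1}\frac{Q^{-j}}j,\qquad -\log(R-\mu^2)=-\log R+\sum_{j\ge1}\frac{(\mu^2/R)^j}j.$$

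By (1.4),

$$\Psi(\rho^{-2},\rho^{-2},\tau)=\log\frac{(1+\tau\rho^2)^2}{(1-\rho^2)(1-\tau^2\rho^2)}=\log K.$$

Let $\Psi_1,\Psi_2,\Psi_3$ be the partial derivatives in the logarithmic variables at this point. The middle expression has positive derivatives in $\rho$ and $\tau$, so $\Psi_1+\Psi_2<0<\Psi_3$. The tangent plane inequality is the assertion, with $c_0=-1/(\Psi_1+\Psi_2)$, $a=c_0\Psi_1$ and $b=c_0\Psi_3$.

(ii) Let $\bar m$ be the geometric mean and put $x=\frac12\log(\tau/\bar m)$. We may assume $x>0$. By Jensen's inequality and $\cosh(x+x')\ge\cosh x\cosh x'$ for $x'\ge0$,

$$2\log\cosh x\le\phi(\bar m)\le\Lambda/N.$$

Now use $\operatorname{arccosh}(e^w)=w+\log(1+\sqrt{1-e^{-2w}})\le w+\sqrt{2w}$ with $w=\Lambda/(2N)$. □

We turn to general functions and inexact searches. Multiplying $f$ by a positive constant does not change the admissible iterates, so in the estimates we take the least eigenvalue of $A$ to be $1$. Let $m\ge2$ and $\eta$ be such that

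$$\sigma\le\eta\le\tfrac12,\qquad \|\nabla^2f-A\|\le\eta\ \text{ on a ball about $x^*$ containing all $x_k$, $k\ge m-1$.}\tag{2.4}$$

The constants in $O(\cdot)$ and $\asymp$ depend only on $\kappa,t,u$. Those in $O_v(\cdot)$ may also depend on $v$.

**Lemma 2.4.** *Suppose that Assumption* (A) *and* (2.4) *hold, with $d_1$ any descent direction. For $k\ge m$,*

$$D_k\asymp F_k\asymp\gamma_k,\quad \gamma_{k+1}=O(\gamma_k),\quad V_k=O(1),\quad \log Q_{k+1}=\log\frac{F_k}{F_{k+1}}+O(\eta).\tag{2.5}$$

*Let $0<v<1$, and let $\eta$ be sufficiently small in terms of $\kappa,t,u,v$. If $k\ge m$ and*

$$\|g_k\|\ge v^2\|g_{k-1}\|,\tag{2.6}$$

*then*

$$-g_{k+1}^Tg_k=\big(t(1-t)V_k+O_v(\eta)\big)D_k.\tag{2.7}$$

*If in addition $k>m$ and $g_k^Tg_{k-1}<0$, then $R_k>\mu_k^2$ and*

$$\Psi(Q_k,R_k,\mu_k)\le\log K+O_v(\eta).\tag{2.8}$$

*For $\sigma=0$,* (2.7) *holds with error $O(\eta)$ and without condition* (2.6).

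**Proof.** For $k\ge m-1$ we have

$$\|g_k-Ae_k\|\le\eta\|e_k\|,\qquad \|y_k-As_k\|\le\eta\|s_k\|,\qquad |d_k^Ty_k-h_k|\le\eta h_k.$$

Hence $\alpha_k\|d_k\|^2\asymp\|y_k\|\|d_k\|\asymp h_k$ and $\|y_k\|=O(\|g_k\|)$. For $k\ge m$ it follows that $\beta_k\|d_{k-1}\|=O(\|g_k\|)$. Since $h_k\asymp\gamma_k$, we obtain $\|d_k\|\asymp\|g_k\|$ and $\alpha_k\asymp1$. This proves the first three statements of (2.5). The fourth follows from

$$F_k-F_{k+1}=s_k^TAs_k-2e_{k+1}^TAs_k=D_k+O(\eta)\gamma_k.$$

Under (2.6) we have $\mu_k\le v^{-2}$, so the minimum in (1.3) is $t$ for small $\eta$. Put $P=\max\{g_k^Ty_{k-1},0\}$. Then $P=O_v(\gamma_k)$ and $\beta_k=tP/h_{k-1}$. Write

$$g_{k+1}^Tg_k=-g_{k+1}^Td_k+\beta_kg_k^Td_{k-1}+\beta_ky_k^Td_{k-1}.$$

The first two terms are at most $\sigma h_k$ and $\sigma P$ in absolute value. Since $|y_k^Ts_{k-1}-y_{k-1}^Ts_k|\le2\eta\|s_k\|\|s_{k-1}\|$, the third term equals

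$$\frac{\alpha_k\beta_k}{\alpha_{k-1}}y_{k-1}^Td_k+O(\eta)\gamma_k.$$

If $P>0$, then $\beta_k/\alpha_{k-1}=(t+O(\eta))P/D_{k-1}$ and $y_{k-1}^Td_k=-(1-t+O(\eta))P$. In all cases the third term is therefore $-t(1-t)V_k\alpha_k\gamma_k+O(\eta)\gamma_k$. Finally, $|h_k-\gamma_k|\le\sigma P$ gives $D_k=(1+O_v(\eta))\alpha_k\gamma_k$. This proves (2.7). When $\sigma=0$, no step uses (2.6).

For (2.8), let $X$ have columns $e_k/\sqrt{F_k}$ and $s_{k-1}/\sqrt{D_{k-1}}$. By (1.2) and (2.6), $X^TAX=I+O_v(\eta)$. Also $X^TA^2X=M+O(\eta)$, where $M$ is the Gram matrix of $g_k/\sqrt{F_k}$ and $y_{k-1}/\sqrt{D_{k-1}}$. Because $g_k^Tg_{k-1}=-\mu_k\gamma_k$,

$$M=\frac{\gamma_k}{D_{k-1}}\begin{pmatrix}z_k&(1+\mu_k)\sqrt{z_k}\\(1+\mu_k)\sqrt{z_k}&1+R_k+2\mu_k\end{pmatrix}.$$

Since $A\preceq A^2\preceq\kappa A$, the eigenvalues of $M$ lie in $[1-O_v(\eta),\kappa+O_v(\eta)]$. Thus $\det M>0$ and $(\operatorname{tr}M)^2/(4\det M)\le K+O_v(\eta)$. Apart from the scalar factor, the matrix has trace $Q_k+R_k+2\mu_k$ and determinant $(Q_k-1)(R_k-\mu_k^2)$. This proves (2.8). □

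Inequality (2.8) is a Kantorovich inequality that takes account of $\mu_k$. In the next proof, boundedness of $V_k$ keeps the geometric mean of $\mu_k$ from falling much below $\tau$, and convexity turns this into a rate.

**Theorem 2.1.** *Let $0<t<1$. There are constants $C,\eta_0>0$, depending only on $\kappa,t,u$, with the following property. Consider the method* (1.1), (1.3) *with the strong Wolfe or exact line search. If Assumption* (A) *and* (2.4) *hold with $\eta\le\eta_0$, then for all $N\ge1$,*

$$\|g_{m+N}\|\le\rho_t(\kappa)^N\exp\big(C\sqrt N+CN\sqrt\eta\big)\|g_m\|.\tag{2.9}$$

*In particular, under Assumption* (A) *and $\sigma\le\eta_0$,*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\rho_t(\kappa)\,e^{C\sqrt\sigma}.\tag{2.10}$$

**Proof.** We shall fix a small $v$ in terms of $\kappa,t,u$, and then choose $\eta_0$. Call $k\ge m$ *good* if (2.6) holds and $V_k\ge v$, and *bad* otherwise. Define

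$$(\tilde V_k,\tilde\mu_{k+1})=\begin{cases}(V_k,\min\{\mu_{k+1},1\}),&k\text{ good},\\(v,\tau),&k\text{ bad}.\end{cases}$$

All sums below run over $m<j\le m+N$.

*Step 1: the mean of $\log\tilde\mu_j$.* Let $k$ be good. For small $\eta$, (2.5) and (2.7) give $-g_{k+1}^Tg_k\ge c_1v\gamma_k$, with $c_1>0$ independent of $v$. Take $v\le c_1$. Then $k+1$ satisfies (2.6), so $\tilde V_{k+1}\ge V_{k+1}$ and (2.8) holds at $k+1$. As in Lemma 2.2, (2.7) also gives

$$\log(V_{k+1}/V_k)=\phi(\mu_{k+1})+O_v(\eta).$$

Therefore

$$\phi(\tilde\mu_{k+1})\le\log(\tilde V_{k+1}/\tilde V_k)+O_v(\eta).$$

This also holds for bad $k$, because then the left side is zero and $\tilde V_{k+1}\ge v=\tilde V_k$. Summing gives $\sum\phi(\tilde\mu_j)\le O_v(1+N\eta)$. By Lemma 2.3(ii),

$$\sum\log(\tilde\mu_j/\tau)\ge-O_v\big(\sqrt N+N\sqrt\eta\big).\tag{2.11}$$

*Step 2: bad indices bring a large decrease.* We claim that every bad $k>m$ satisfies

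$$\max\{R_{k-1},R_k\}\ge c_2/v,\tag{2.12}$$

with $c_2\in(0,1]$ independent of $v$. This is clear if (2.6) fails at $k$ or $k-1$. Otherwise $V_k<v$, and (2.7) at $k-1$ gives, for small $\eta$,

$$\gamma_k=g_k^Ty_{k-1}+g_k^Tg_{k-1}\le\sqrt{v\gamma_kD_{k-1}}+vD_{k-1}.$$

Hence $\gamma_k\le3vD_{k-1}$, and (2.12) follows from (2.5).

*Step 3: summation.* With $a,b$ from Lemma 2.3 and $\rho=\rho_t(\kappa)$, put

$$E_j=\log(\rho^2R_j)-a\log(Q_j/R_j)-b\log(\tilde\mu_j/\tau).$$

If $j-1$ is good, Lemma 2.3(i) and (2.8) give $E_j\ge-O_v(\eta)$. For every $j>m$, (2.5) and $\tilde\mu_j\le1$ give

$$E_j\ge\log R_j-C_1\ge-C_2,$$

with positive $C_1,C_2$ independent of $v$. Fix $v$ so small that $\log(c_2/v)-C_1\ge2C_2$.

Let $J$ be the number of indices in the sum with $R_j\ge c_2/v$. Each contributes at least $2C_2$. By (2.12), at most $2J+2$ indices in the sum have a bad predecessor. Hence

$$\sum E_j\ge-2C_2-O_v(N\eta).$$

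Moreover, $\sum\log(Q_j/R_j)=O(1+N\eta)$, by (2.5) and telescoping. Together with (2.11), these estimates give

$$\log\frac{\rho^{2N}\gamma_m}{\gamma_{m+N}}=\sum\log(\rho^2R_j)\ge-O_v\big(\sqrt N+N\sqrt\eta\big),$$

which is (2.9).

Under Assumption (A), every positive $\eta\in[\sigma,\eta_0]$ satisfies (2.4) for some $m$. Since $\|e_k\|\asymp\|g_k\|$, (2.10) follows. □

To identify the limiting behavior we use a standard Lyapunov argument for perturbed orbits; compare [14, Proposition 6.4].

**Lemma 2.5.** *Let $(\omega_k)$ be a sequence in a compact metric space, with set of limit points $\Omega$. Let $L\ge0$ be continuous, and let $T:\Omega\cap\{L>0\}\to\Omega$ be continuous with $L\circ T\ge L$. Suppose that $\omega_{k_j}\to\omega$ and $L(\omega)>0$ imply $\omega_{k_j+1}\to T\omega$. Suppose also that only finitely many values of $L$ occur on $T$-orbits along which $L$ is constant. Then $L(\omega_k)$ converges.*

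**Proof.** Otherwise choose $c$ strictly between the lower and upper limits, different from those finitely many values. The compact set $\Omega_c=\Omega\cap\{L\ge c\}$ is covered by the increasing relatively open sets $\{L\circ T^N>c\}$, so one of them contains it.

For this $N$ and all large $k$, the inequality $L(\omega_k)\ge c$ implies $L(\omega_{k+N})\ge c$. Indeed, a convergent subsequence of exceptions would contradict the choice of $N$. Hence $L(\omega_{k_0+jN})\ge c$ for some $k_0$ and all $j\ge0$. Every point of $\Omega$ is then $T^i\omega$ for some $\omega\in\Omega_c$ and $0\le i<N$. Thus $L\ge c$ on $\Omega$, a contradiction. □

**Theorem 2.2.** *Consider the method* (1.1), (1.3) *with $0<t\le1/2$ and exact line search, and suppose that Assumption* (A) *holds. Then either $\|g_{k+1}\|/\|g_k\|\to0$, or there are eigenvalues $\lambda<\lambda'$ of $A$ such that, with $r=\rho_t(\lambda'/\lambda)$,*

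$$\frac{\|g_{k+1}\|}{\|g_k\|}\to r,\qquad \alpha_k\to\frac{(1-r)(1-\tau r)}{\lambda},\qquad \beta_k\to\tau r^2.\tag{2.13}$$

*If $f$ is quadratic and $g_1$ is not an eigenvector of $A$, the method does not terminate and the second alternative holds.*

**Proof.** *Step 1: the limiting map.* Let $\omega=(p,q)$ be an orthonormal pair, and put

$$V(\omega)=\frac{\max\{p^TAq,0\}^2}{q^TAq}.$$

If $V(\omega)>0$, run the method on $\frac12x^TAx$ with $x_1=A^{-1}p-q$ and $d_1=q$. This *model run* has $g_2=p$ and $V_2=V(\omega)$. By Lemma 2.2 it never terminates. Define from it

$$T\omega=\Big(\frac{g_3}{\|g_3\|},\frac{d_2}{\|d_2\|}\Big),\qquad z(\omega)=z_3,\qquad L(\omega)=V(\omega)^{2t}z(\omega)^{2t-1}.$$

These are continuous on $\{V>0\}$, and iterating $T$ follows the model run up to scale. By (2.5), $z$ is bounded away from zero, so $L$ extends continuously by zero to $\{V=0\}$. By (2.2), (2.3) and the weighted arithmetic–geometric mean inequality,

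$$\frac{L(T\omega)}{L(\omega)}\ge e^{2t\phi(\mu_3)}\nu_3^{2-4t}=\Big(t^t(1-t)^{1-t}\frac{1+\mu_3}{\mu_3^{\,t}}\Big)^2\ge1.\tag{2.14}$$

The last inequality is strict unless $\mu_3=\tau$.

*Step 2: cycles.* Call $\omega$ *cyclic* if its model run has $\mu_k=\tau$ and constant $z_k$ for $k\ge3$. Then $V_k$ is constant by (2.2), and hence so is $\gamma_k/D_{k-1}=V_k/(1+\tau)^2$. With $r^2=1/(1+z_3)$, we obtain for $k\ge3$

$$\frac{\gamma_{k+1}}{\gamma_k}=\frac{F_{k+1}}{F_k}=r^2,\qquad \alpha_k=\frac{D_k}{\gamma_k}=\alpha,\qquad \beta_{k+1}=t(1+\tau)r^2=\tau r^2,$$

where $\alpha$ is constant. Since $\nu_k=1$, (2.3) gives $e_{k+1}^TAe_{k-1}=F_k=\sqrt{F_{k+1}F_{k-1}}$. Equality in the Cauchy–Schwarz inequality forces $e_{k+1}=r^2e_{k-1}$.

Put $B=(1+\tau r^2)I-\alpha A$. For $k\ge4$, recurrence (1.1) reads

$$Be_k=e_{k+1}+\tau r^2e_{k-1}=(1+\tau)e_{k+1}.$$

Therefore $B(e_{k+1}\pm re_k)=\pm(1+\tau)r(e_{k+1}\pm re_k)$. Both vectors are nonzero, because $e_{k+1}$ and $s_k$ are nonzero and $A$-orthogonal. Thus $A$ has the eigenvalues

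$$\lambda=\frac{(1-r)(1-\tau r)}\alpha,\qquad \lambda'=\frac{(1+r)(1+\tau r)}\alpha.$$

This pair determines $r$ and $\alpha$, and hence $z=r^{-2}-1$ and $V=(1+\tau)^2r^2/\alpha$. So $z$ and $L$ take only finitely many values at cyclic states.

*Step 3: orbits with constant $L$.* On such an orbit, (2.14) gives $\mu_k=\tau$ for $k\ge3$, and so $V$ is constant. If $t<1/2$, then $z$ is also constant and the orbit is cyclic. If $t=1/2$, then $z$ is nonincreasing by (2.3), so any limit point of the orbit is cyclic and has the same value of $L$. In both cases only finitely many values of $L$ are possible.

*Step 4: the actual iterates.* Put $\omega_k=(g_k/\|g_k\|,d_{k-1}/\|d_{k-1}\|)=(p_k,q_k)$. Let $A_k$ be the average Hessian on $[x_k,x_{k+1}]$, so that $A_k\to A$. Then

$$\frac{d_k}{\|g_k\|}=-p_k+t\frac{\max\{p_k^TA_{k-1}q_k,0\}}{q_k^TA_{k-1}q_k}q_k,\qquad \alpha_k=\frac{\gamma_k}{d_k^TA_kd_k},\qquad g_{k+1}=g_k+\alpha_kA_kd_k.$$

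Hence $\omega_{k_j}\to\omega$ and $V(\omega)>0$ imply $\omega_{k_j+1}\to T\omega$. Also $V_k-V(\omega_k)\to0$. By Lemma 2.5, $L(\omega_k)$ has a limit $L_\infty$.

If $L_\infty=0$, then $V_k\to0$. The last statement of Lemma 2.4 gives

$$\gamma_{k+1}\le\sqrt{V_{k+1}\gamma_{k+1}D_k}+o(D_k),$$

so $\gamma_{k+1}/\gamma_k\to0$.

If $L_\infty>0$, the limit set satisfies $T\Omega=\Omega$, and $L$ is constant on it. For $t<1/2$, all its points are cyclic by Step 3. For $t=1/2$, apply Lemma 2.5 again to $1/z$ on the compact space $\{V\ge L_\infty/2\}$. Steps 2 and 3 verify its hypotheses. Thus $z$ is constant on $\Omega$, and again all points of $\Omega$ are cyclic.

By Step 2 and $T\Omega=\Omega$, the bounded sequence $(\|g_{k+1}\|/\|g_k\|,\alpha_k,\beta_{k+1})$ has finitely many limit points, all of the form (2.13), and its successive differences tend to zero. It therefore converges.

Finally, if $f$ is quadratic and $g_1$ is not an eigenvector, then $V_2=\gamma_2/D_1>0$. Lemma 2.2 excludes termination, and (2.14) gives $L_\infty>0$. □

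For $t>1/2$ there are slow rotating orbits. The idea of a rotating orbit in three variables comes from Crowder and Wolfe [6].

**Theorem 2.3.** *Let $t>1/2$, $\theta=(1-t)/t$ and $\kappa>1$. Define $r\in(0,1)$ by*

$$\frac{(1+r)^2}{(1-r)(1-\theta r)}=\kappa.\tag{2.15}$$

*There are a uniformly convex $f\in C^\infty(R^3)$, whose Hessian at the minimizer has condition number $\kappa$, and a starting point for which* (1.1), (1.3) *with exact line search gives $\|g_{k+1}\|=r\|g_k\|>0$ for all $k\ge3$.*

**Proof.** Note that $|\theta|<1$. Put $\lambda=(1-r)(1-\theta r)$, $\lambda'=(1+r)^2$ and $A=\operatorname{diag}(\lambda,\lambda,\lambda')$. Since $(1-r)^2<\lambda<(1+r)^2$, there is an angle $\psi$ with $2r\cos\psi=1+r^2-\lambda$. Let $Z$ act as $r$ times the rotation through $\psi$ on the first two coordinates, and as $-r$ on the third. Then

$$Z^TZ=r^2I,\qquad Z+Z^T=(1+r^2)I-A.$$

Put $W=2r(1-\theta r)/(\lambda'-\lambda)$. We have $0<W<1$, because

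$$\lambda'-\lambda-2r(1-\theta r)=r(1+r)(1+\theta)>0.$$

The unit vector $p=(\sqrt W,0,\sqrt{1-W})^T$ satisfies

$$p^TAp=1+r^2+2\theta r^2,\qquad p^TA^{-1}p=\frac1{1-r^2}.$$

For integers $j$, define $\hat x_j=Z^jA^{-1}p$, $\hat g_j=A\hat x_j$ and $\hat d_j=\hat x_{j+1}-\hat x_j$. The preceding identities give $\|\hat g_j\|=r^j$ and

$$\hat d_j=-\hat g_j+r^2\hat d_{j-1},\qquad \hat g_{j+1}^T\hat d_j=0,\qquad \hat g_{j+1}^T\hat g_j=-\theta r^2\|\hat g_j\|^2.$$

Along this sequence $t\beta^{LS}=t(1+\theta)r^2=r^2$. It is therefore a run of the method on $\frac12x^TAx$.

It remains to reach this orbit from a steepest descent start. Write $\hat d_0=-(p+bq)$, where $b>0$ and $q$ is a unit vector orthogonal to $p$. For small $\varepsilon>0$, put $\xi=b/t-\varepsilon^2$ and prescribe

$$g_1=\frac t\xi(p+\xi q),\qquad g_2=-\xi p+q,\qquad g_3=\varepsilon^2p,$$

$$x_3=\varepsilon^2\hat x_0,\qquad x_2=x_3+\varepsilon q,\qquad x_1=x_2+\varepsilon g_1/\|g_1\|^2.$$

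From $d_1=-g_1$, formula (1.3) gives $d_2=-(1+\xi^2)q$ and $d_3=\varepsilon^2\hat d_0$. Both step lengths are positive, and $g_2^Td_1=g_3^Td_2=0$.

For $i=1,2$, define the affine functions

$$l_i(x)=(1-i/3)\varepsilon+(g_i-Ax_i)^T(x-x_i).$$

Up to $O(\varepsilon^2)$, the pair $(l_1,l_2)$ takes the following values:

- $(2/3,\,1/3)\varepsilon$ at $x_1$;
- $(-1/3,\,1/3)\varepsilon$ at $x_2$;
- $(-1/3-t,\,-2/3)\varepsilon$ on the ball $\|x\|\le\|x_3\|$.

For small $\varepsilon$, the convex function $\max\{0,l_1,l_2\}$ thus equals $l_i$ near $x_i$ and vanishes near that ball. Let $\chi$ be its convolution with a smooth probability density of sufficiently small support. Then $f(x)=\frac12x^TAx+\chi(x)$ is smooth and uniformly convex, and has the prescribed gradients. By convexity the prescribed steps are exact. The method continues with $x_{3+j}=\varepsilon^2\hat x_j$. □

## 3. The half-damped LS method

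Taking $t=1/2$ gives the following member of Liu's class:

$$\beta_k=\min\Big\{\frac12,\frac{u}{\sigma(1+\mu_k)}\Big\}\max\{\beta_k^{LS},0\}.\tag{3.1}$$

By Lemma 2.1, it has sufficient descent and is globally convergent under Assumption (H). Theorems 2.1 and 2.2 give its rate.

**Corollary 3.1.** *Consider* (1.1), (3.1) *under Assumption* (A). *There are $C,\sigma_0>0$, depending only on $\kappa$ and $u$, such that for $\sigma\le\sigma_0$,*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}+C\sqrt\sigma.$$

*With exact line search, either $\|g_{k+1}\|/\|g_k\|\to0$, or there are eigenvalues $\lambda<\lambda'$ of $A$ such that*

$$\frac{\|g_{k+1}\|}{\|g_k\|}\to\frac{\sqrt{\lambda'}-\sqrt\lambda}{\sqrt{\lambda'}+\sqrt\lambda},\qquad \alpha_k\to\frac4{(\sqrt{\lambda'}+\sqrt\lambda)^2},\qquad \beta_k\to\Big(\frac{\sqrt{\lambda'}-\sqrt\lambda}{\sqrt{\lambda'}+\sqrt\lambda}\Big)^2.$$

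The last two limits are Polyak's parameters [10] for the interval $[\lambda,\lambda']$.

To compare damping factors, let $\rho^*(t,\kappa)$ be the supremum of $\limsup\|x_k-x^*\|^{1/k}$ for (1.1), (1.3) with exact line search. The supremum is over all dimensions, all starting points, and all uniformly convex $C^2$ functions whose Hessian at the minimizer has condition number at most $\kappa$.

**Corollary 3.2.** *Let $\kappa>1$. Then $\rho^*(t,\kappa)=\rho_t(\kappa)$ for $0<t\le1/2$, and $t=1/2$ is the unique minimizer of $\rho^*(t,\kappa)$ over $t>0$. For $0<t<1$, with absolute constants,*

$$\frac1{1-\rho^*(t,\kappa)}\asymp\sqrt\kappa+|1-2t|\kappa.$$

**Proof.** Theorem 2.1 gives $\rho^*\le\rho_t$ for $0<t<1$. For $t\le1/2$, Theorem 2.2 applied to the quadratic with Hessian $\operatorname{diag}(1,\kappa)$ gives equality. By (1.4), $\rho_t$ is strictly decreasing in $\tau$. For $t>1/2$, $\rho^*$ is at least the root of (2.15), which exceeds $\rho_{1/2}(\kappa)$ because $\theta<1$. This proves uniqueness.

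For $1/2<t<1$ we have $\theta=\tau$. The roots of both (1.4) and (2.15) therefore satisfy $1\le\kappa(1-r)(1-\tau r)\le4$. Since $1-\tau r\asymp(1-r)+|1-2t|$, the last assertion follows. □

On quadratics we can bound explicitly the time needed to recover from an arbitrary direction.

**Theorem 3.1.** *Let $f$ be a strictly convex quadratic with condition number at most $\kappa$. Apply* (3.1) *with exact line search and any descent direction $d_1$. For $\ell\ge1$, the error $f(x_k)-f(x^*)$ is reduced by the factor $e^{-\ell}$ within*

$$O\big(\sqrt\kappa\,\ell+(\kappa\ell)^{2/3}(\log\kappa)^{1/3}\big)$$

*iterations, where the constant is absolute.*

**Proof.** Normalize so that $I\preceq A\preceq\kappa I$. By Lemma 2.2, $V_k$ is positive and nondecreasing for $k\ge3$. Also $V_k\le\|y_{k-1}\|^2/D_{k-1}\le\kappa$.

While $k\ge3$ and $V_k\le1$, we have $F_k\le\gamma_k\le V_kD_{k-1}\le D_{k-1}$, so each step at least halves the error. Within $O(\ell)$ steps we therefore either finish or reach an index $m\ge3$ with $V_m>1$.

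For $k>m$, inequality (2.8) holds with $\eta=0$. Since $(Q+R+2\mu)^2\ge4QR$, it gives

$$\log Q_k\cdot\log\frac{R_k}{\mu_k^2}\ge\Big(1-\frac1{Q_k}\Big)\Big(1-\frac{\mu_k^2}{R_k}\Big)\ge\frac1K.$$

Suppose that the required accuracy has not been reached at $m+N$, and sum over $m<k\le m+N$. Then

$$\sum\log Q_k\le\ell,\qquad \sum\log R_k\le\ell+\log\kappa,\qquad \sum\phi(\mu_k)\le\log\kappa.$$

The Cauchy–Schwarz inequality and Lemma 2.3(ii) yield

$$N^2\le K\ell\big(\ell+3\log\kappa+4\sqrt{N\log\kappa}\big).$$

Since $K\le\kappa$ and $\log\kappa\le\kappa\ell$, the bound follows. □

By comparison, the undamped method needs a number of iterations of order $\kappa\ell$, for large $\kappa$, on the quadratic orbit in Theorem 2.3 with $t=1$.

These guarantees have limits. The method (3.1) gives up finite termination on quadratics. For general functions its rate bound applies once the iterates remain near the minimizer, and the admissible $\sigma$ depends on $\kappa$. We have not determined which pair of eigenvalues occurs in Theorem 2.2, although any pair other than the extreme one gives faster convergence. No numerical experiments are reported.
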